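# When Are More Samples Safe? A Threshold at log₄ n for the (1+1)-EA on OneMax under Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary algorithms often handle noisy fitness evaluation by averaging $k$ independent evaluations. It is known that one sample too few can make the running time exponential. In this paper, we ask what one sample too many can do. We consider the (1+1)-EA with reevaluation on OneMax under independent, identically distributed additive noise, whose distribution is arbitrary and may depend on the problem size $n$. For all $k<m$, we determine the worst expected number of iterations with $m$ samples, given that it is polynomial with $k$ samples, up to a constant factor in the exponent. One extra sample can raise it from $n^{1.01}$ to $n^{\Theta(\log n)}$, but never further. Polynomial time can be lost in this way if $k\to\infty$ and $k\le(1+o(1))\log_4 n$, and cannot be lost if $k$ is bounded or $k\ge(1+\varepsilon)\log_4 n$. Adding at least $\log_4\ln n$ samples is always safe, provided that $m=O(k)$. These results follow from a distribution-free inequality for the probability of misordering two sample means, which is tight up to a constant factor at every error level. Finally, we show that unbiased noise that depends on the solution can make one extra sample exponentially harmful.

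## 1 Introduction

When evolutionary algorithms (EAs) are applied to simulations or measurements, the fitness values that they see are noisy. A standard remedy is sampling, which replaces a single evaluation by the average of $k$ evaluations. The right $k$ is rarely known, so it is tempting to round it up and expect to pay only for the additional evaluations.

The running time analysis of noisy EAs began with Droste (2004). Gießen and Kötzing (2016) showed that the (1+1)-EA on OneMax tolerates wrong comparisons with probability of order $(\log n)/n$, and Dang-Nhu et al. (2018) refined the upper bounds. Qian et al. (2018a) proved that sampling can give an exponential speed-up. They also found a *gap of one*: on OneMax under one-bit noise with probability 1, the expected running time is exponential for $k=2$ and $O(n\log n)$ for $k=3$.

Less is known about the harm done by more samples. Doerr and Sutton (2019) showed that averaging can be useless for heavy-tailed noise. The closest result is due to Qian et al. (2018b): on LeadingOnes under one-bit noise with probability 1, the running time is polynomial for $k=4n^4\log n/15$ and exponential for $k\ge n^5$. There the two sample sizes are far apart, and the cause is bias, since the optimum does not have the largest expected noisy fitness. In statistics, the tails of a sample mean decrease with the sample size for symmetric log-concave densities (Proschan, 1965), but not for all distributions (Stigler, 1980).

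In this paper, we ask whether the gap of one can point the other way when the noise treats all solutions alike. More generally, *if $k$ samples give polynomial time, for which $m>k$ must $m$ samples do so?* We answer this for the (1+1)-EA with reevaluation on OneMax, under additive noise with an arbitrary distribution that may depend on $n$. We find the order of the worst-case exponent for all $k<m$ (Theorem 2). For polynomially bounded sample sizes, it has the following consequences (Corollaries 1 and 2).

- One more sample can turn polynomial time into $n^{\Theta(\log n)}$, and into nothing worse.
- Polynomial time can be lost by one more sample if $k\to\infty$ and $k\le(1+o(1))\log_4 n$. For $k\ge(1+\varepsilon)\log_4 n$, every increase to $m=O(k)$ is safe.
- A larger increase can be safer than a smaller one. Doubling is always safe. So is any increase to $m=O(k)$ that adds at least $\log_4\ln n$ samples, and this number is optimal up to an additive constant.

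A coin shows how the loss arises. Let the noise be $0$ or $1+1/k$ with equal probability, and let $q_k$ be the probability that $k$ samples misorder two solutions whose fitness differs by one. With $k$ samples, all $2k$ coins must favor the worse solution, so $q_k=4^{-k}$. With $k+1$ samples, one coin may disagree, so $q_{k+1}=q_k(2k+3)/4$.

Bounds on the ratio $q_m/q_k$ follow from work on the Manickam–Miklós–Singhi conjecture (Alon et al., 2012; Pokrovskiy, 2015; Fan and Chen, 2026). No bound that ignores the size of $q_k$ can answer our question, however. The coin has a ratio of order $k$ for every $k$, which would allow an exponential loss when $k\ge n$. Our main technical result (Theorem 1) therefore determines the worst $q_m$ *at every level of $q_k$*. It shows that, for $m=O(k)$, an unbounded ratio is possible only when $q_k\le 4^{-(1-o(1))k}$. The base 4 comes from Mantel's theorem on triangle-free graphs.

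We also show that the two directions differ: under additive noise, removing one sample can lead from polynomial time to $\exp(\Theta(\sqrt{n\log n}))$ iterations for every $k$, and to nothing worse (Theorem 3). Lastly, we give bounded, symmetric, solution-dependent noise for which $k=2$ needs $O(n\log n)$ time and $k=3$ needs exponential time (Theorem 4).

Section 2 gives the preliminaries. Sections 3 and 4 analyze how added samples affect the error probability and the running time. Section 5 treats the removal of a sample, and Section 6 treats solution-dependent noise. Section 7 concludes.

## 2 Preliminaries

This section defines the noise, the problem, the algorithm and sampling, and then collects the tools.

### 2.1 Noise Model

**Definition 1 (Additive Noise).** Given a real random variable $Y$, each evaluation of a solution $x$ returns its true fitness $f(x)$ plus a fresh independent copy of $Y$.

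The distribution of $Y$ may depend on $n$, but not on $x$. No moments are assumed. Adding a constant to $Y$ changes no comparison, so all our examples can be given mean zero.

### 2.2 The Problem and the Algorithm

The OneMax problem is to maximize $f(x)=\sum_{i=1}^n x_i$ over $\{0,1\}^n$. We write $|x|_0$ for the number of 0-bits of $x$.

**Algorithm 1 ((1+1)-EA).** Choose $x\in\{0,1\}^n$ uniformly at random, and repeat:

1. Create $x'$ by flipping each bit of $x$ independently with probability $1/n$.
2. Compute new estimates $\hat f(x)$ and $\hat f(x')$.
3. If $\hat f(x')\ge\hat f(x)$, set $x:=x'$.

### 2.3 Sampling

With sample size $k$, each estimate $\hat f$ is the average of $k$ evaluations. Let $T_k$ be the expected number of iterations until $x=1^n$. As in Qian et al. (2018a), the expected running time is $k+2kT_k$.

**Definition 2 (Safe Increase).** Let $k<m$ be polynomially bounded functions of $n$. The increase from $k$ to $m$ is *safe* if, for every additive noise, $T_k=n^{O(1)}$ implies $T_m=n^{O(1)}$.

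Let $Y_i,Y_i'$ be independent copies of $Y$, and put
$$D_i=Y_i-Y_i',\qquad S_k=D_1+\dots+D_k,\qquad q_k=P(S_k\ge k).$$
We call $q_k$ the *error probability*. An offspring that is worse by one is accepted with probability $q_k$, and any worse offspring with probability at most $q_k$. Since $S_k$ is symmetric, a better offspring is accepted with probability at least $1/2$. By independence, $q_{a+b}\ge q_aq_b$.

### 2.4 Analysis Tools

We use four known results. In the first two, $X_t$ is a finite Markov chain.

**Lemma 1 (Multiplicative Drift; Doerr et al., 2012).** Let $V\ge0$ have largest value $V_{\max}$ and smallest positive value $V_{\min}$. If $E[V(X_t)-V(X_{t+1})\mid X_t]\ge cV(X_t)$ for some $c>0$ whenever $V(X_t)>0$, then the expected time to reach $V=0$ is at most $(1+\ln(V_{\max}/V_{\min}))/c$.

**Lemma 2 (Simplified Drift; Oliveto and Witt, 2011, 2012).** Suppose that $E[X_t-X_{t+1}\mid X_t=i]\le-\varepsilon$ for a constant $\varepsilon>0$ and all $a<i<b$. Suppose also that $P(|X_{t+1}-X_t|\ge d\mid X_t)\le2^{1-d}$ for all integers $d\ge0$. Then, from $X_0\ge b$, the expected time to reach $X_t\le a$ is $2^{\Omega(b-a)}$.

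**Lemma 3 (Harris, 1960).** If events $E_1,\dots,E_l$ are increasing in a vector of independent random signs, then $P(\bigcap_iE_i)\ge\prod_iP(E_i)$.

**Lemma 4 (Feige, 2006).** If $U_1,\dots,U_l$ are independent and nonnegative with mean 1, then $P(\sum_iU_i<l+1)\ge1/13$.

The next lemma relates the running time to $q_k$. This relation is essentially known (Gießen and Kötzing, 2016; Dang-Nhu et al., 2018). We include a proof because we need constants that do not depend on the noise.

**Lemma 5.** For $n\ge5$, every additive noise and every $k$,
$$\max\{n/2,\ 2^{nq_k/22}/22\}\le T_k\le 11n(1+\ln n)\,e^{11nq_k}.$$
In particular, $\ln T_k=\Theta(\ln n+nq_k)$.

*Proof.* Write $q=q_k$, and let $X_t$ be the number of 0-bits after $t$ iterations.

For the upper bound, put $\mu=4enq$, $v_i=\prod_{l=i}^n\max\{1,\mu/l\}$ and $V(i)=v_1+\dots+v_i$. Then $e^\mu\ge v_1\ge\dots\ge v_{n+1}=1$ and $qv_{i+1}\le iv_i/(4en)$. From state $i\ge1$, the chain moves down with probability at least $i/(2en)$. Mutation flips one bit on average, so upward moves increase $V$ by at most $qv_{i+1}$ in expectation. The drift is thus at least
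$$\frac{iv_i}{2en}-qv_{i+1}\ge\frac{i}{4en}\ge\frac{V(i)}{4ene^\mu}.$$
Lemma 1 applies with $V_{\max}/V_{\min}\le n$.

For the lower bound, the first bit is initially 0 with probability $1/2$, and the expected wait for its first flip is $n$. Hence $T_k\ge n/2$.

Next let $\Phi_t=2^{-X_t}$ and $b=nq/22$. If mutation flips $Z$ of the $i$ 0-bits, then $E[2^Z]=(1+1/n)^i\le\min\{e,1+2i/n\}$. For $i\le b$, a single 1-bit is flipped and accepted with probability at least $q/(2e)$. Hence
$$E[\Phi_{t+1}\mid X_t=i]\le\Big(1+\frac{2i}n-\frac q{4e}\Big)\Phi_t\le\Phi_t.$$
For $i>b$, this expectation is at most $e2^{-b}$. Stopping at the hitting time $\tau$ of 0 gives
$$P(\tau\le t)\le E[\Phi_{\min\{t,\tau\}}]\le(3/4)^n+et2^{-b}.$$
This is at most $1/2$ for $t=\lfloor2^b/11\rfloor$, so $T_k\ge 2^b/22$. ∎

## 3 The Error Probability after Adding Samples

In this section, we determine how large $q_m$ can be when $q_k$ is at most a given level $q$. All implied constants are absolute, and $j=m-k$ denotes the number of added samples.

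**Definition 3.** For $1\le k<m$ and $0<q\le1$, let $\theta=\min\{1/4,q^{1/k}\}$. Let $r$ be the largest integer in $[1,k]$ with $(ek/r)^r\le4^kq$, and let $r=1$ if there is none. Define
$$R(k,m,q)=\frac mk+\theta^{\,m-k-1}\,\frac kr.$$

**Theorem 1.** For all $1\le k<m$ and $0<q\le1$,
$$\sup\{q_m:\ q_k\le q\}=\Theta\big(\min\{1,\ q\,R(k,m,q)\}\big),$$
where the supremum is over all additive noises. Noise with two values attains this order.

The first term of $R$ is caused by rare large outliers, and the second by coin-like noise.

### 3.1 Deleting Random Samples

For the upper bound, we start from $m$ differences that cause an error, delete $j$ of them at random, and ask whether the error persists. For $z\in\mathbb R^m$, let $\bar z$ be its mean and let $z(J)=\sum_{i\in J}z_i$. The following lemma uses the fourth moment method (Berger, 1997). Its case $M=1$ is a weak bound of Manickam–Miklós–Singhi type.

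**Lemma 6.** Let $J$ be a uniformly random $j$-subset of $\{1,\dots,m\}$, where $1\le j\le m/2$. Suppose that $|z_i-\bar z|\le b$ for all $i$ and $\sum_i(z_i-\bar z)^2\ge Mb^2$. Then
$$P(z(J)\le j\bar z)\ge\tfrac1{50}\min\{1,jM/m\}.$$
One can always take $M=1$. If $H$ is a set of positions of $L\le m/(2j)$ largest entries, then $P(J\cap H=\emptyset,\ z(J)\le j\bar z)$ is at least half of this bound.

*Proof.* Assume $\bar z=0$, $z\ne0$ and $M>0$. Put $W=z(J)$ and $A_t=\sum_iz_i^t$. Let $\pi_t$ be the probability that $J$ contains $t$ given positions (zero for $t>j$), and let $\pi=\pi_1=j/m$. Expanding and using $A_1=0$ gives
$$E[W^2]=(\pi_1-\pi_2)A_2,$$
$$E[W^4]=(\pi_1-7\pi_2+12\pi_3-6\pi_4)A_4+3(\pi_2-2\pi_3+\pi_4)A_2^2.$$
We have $\pi_{t+1}\le\pi\pi_t\le\pi_t/2$ and $A_4\le b^2A_2\le A_2^2/M$. Thus
$$E[W^2]\ge\pi A_2/2,\qquad E[W^4]\le\pi^2A_2^2\big(3+1/(\pi M)\big).$$
Since $E[W]=0$, Hölder's inequality gives $E|W|\le2E[W^4]^{1/4}P(W<0)^{3/4}$. It also gives $E[W^2]\le(E|W|)^{2/3}E[W^4]^{1/3}$. Therefore
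$$P(W<0)\ge2^{-4/3}\frac{E[W^2]^2}{E[W^4]}\ge\tfrac1{50}\min\{1,\pi M\}.$$
The choice $b=\max_i|z_i|$ allows $M=1$.

Finally, $J$ misses $H$ with probability at least $1-jL/m\ge1/2$. Replace the members of $J\cap H$ by random unused positions outside $H$. This produces a uniform $j$-subset of the complement of $H$ and does not increase $z(J)$. Hence conditioning on $J\cap H=\emptyset$ cannot decrease $P(W\le0)$. ∎

**Lemma 7.** Let $\bar U_l$ be the mean of the first $l$ terms of an i.i.d. real sequence. For $k<m$ and every real $a$,
$$P(\bar U_m\ge a)\le\frac{50m}{\min\{k,m-k\}}\,P(\bar U_k\ge a).$$

*Proof.* Fix $z\in\mathbb R^m$. A random $k$-subset has mean at least $\bar z$ with probability at least $\min\{k,m-k\}/(50m)$. This is Lemma 6, applied to $-z$ if $k\le m/2$ and to the complement of the subset otherwise. Now average over $z=(U_1,\dots,U_m)$. ∎

### 3.2 The Upper Bound

Lemma 7 loses a factor of $m/j$ when $j$ is small. We will show that this loss requires almost all differences to lie in one interval $(u/2,u]$. Such an interval cannot be too likely.

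**Lemma 8.** For every additive noise and every real $u$, $P(u/2<D_1\le u)\le1/4$.

*Proof.* Let $p$ be this probability, and assume $u>0$. Form a graph on $\{1,\dots,N\}$ by joining $i$ and $l$ when $u/2<|Y_i-Y_l|\le u$. Among three points on a line, one distance is the sum of the other two, so the graph has no triangle. A triangle-free graph has at most $N^2/4$ edges (Mantel, 1907). The expected number of edges is $N(N-1)p$. Let $N\to\infty$. ∎

The next lemma is the main step.

**Lemma 9.** Let $j\le m/2$. For every additive noise and every integer $1\le s\le m$,
$$q_m\le O\Big(q_k\Big(1+4^{-j}\frac ms\Big)\Big)+16\cdot4^{-m}\Big(\frac{22m}s\Big)^{2s}.$$
For $s=1$, the last term can be omitted.

*Proof.* Put $L=\lfloor m/(2j)\rfloor$, so that $1/4\le jL/m\le1/2$. We may assume $s\le L$. Indeed, $4^{-j}m/L\le1$ and the last term increases with $s$, so the case $s=L$ implies all larger cases.

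Let $z=(D_1,\dots,D_m)$. For $l\in\{s,L\}$, define the following.

- $t_l$ is the $l$-th largest of $|z_1|,\dots,|z_m|$.
- $y^{(l)}$ is $z$ with every entry clipped to $[-t_l,t_l]$.
- $N_l$ is the number of positions with $z_i\le t_l/2$.

**(1) Clipping costs a constant factor.** Let $G$ be the event that $\bar z\ge1$ and that $0\le\bar y^{(l)}\le\bar z$ for both values of $l$. Condition on all $|z_i|$. The signs are then independent and uniform, and $t_s,t_L$ are fixed.

Each of $\bar z$, $\bar y^{(l)}$ and $\bar z-\bar y^{(l)}$ is a linear form in the signs with nonnegative coefficients. So the five inequalities defining $G$ are increasing events. By symmetry, the four that involve $\bar y^{(l)}$ each have probability at least $1/2$. Lemma 3 and averaging give
$$P(G)\ge q_m/16.\tag{1}$$

**(2) Deletions that preserve the error.** Fix $z\in G$. Let $H$ be the positions of its $L$ largest entries, with ties broken by position, and let $u$ be its $L$-th largest entry. Then $u\le t_L\le t_s$.

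Call a $j$-set $J$ *good* if $J\cap H=\emptyset$ and $z(J)\le j\bar z$. After a good set is deleted, the remaining $k$ entries have sum at least $k$, and their $L$-th largest entry is still $u$. Let $g$ be the probability that a random $j$-set is good. With $c_1=1/6400$, we claim that
$$g\ge c_1\frac jm\min\{l,N_l\}\qquad\text{for }l\in\{s,L\}.\tag{2}$$

Write $y=y^{(l)}$ and $t=t_l$. If $\bar y\le3t/4$, then, since $\bar y\ge0$, all entries with $|y_i|=t$ are at distance at least $t/4$ from $\bar y$. There are at least $l$ of them. If $\bar y>3t/4$, the same holds for the $N_l$ entries with $y_i\le t/2$. So Lemma 6 applies to $y$ with $b=2t$ and $M=\min\{l,N_l\}/64$.

Clipping is monotone, so $H$ also marks $L$ largest entries of $y$. Outside $H$ we have $z_i\le u\le t$, and hence $z_i\le y_i$. Therefore $J\cap H=\emptyset$ and $y(J)\le j\bar y$ imply $z(J)\le j\bar y\le j\bar z$. This proves Eq. (2).

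**(3) An exceptional event.** Let $B$ be the event $N_s<s$ if $s\ge2$, and let $B$ be empty if $s=1$. On $G\setminus B$,
$$g\ge c_1js/m.\tag{3}$$
For $s\ge2$ this follows from Eq. (2), and for $s=1$ from Lemma 6 applied to $z$ with $M=1$.

On $B$, at most $s-1$ entries exceed $t_s$, and at most $s-1$ entries are at most $t_s/2$. Thus there is a position $i$ such that all but at most $2s-2$ of the other entries lie in $(|z_i|/2,|z_i|]$. Put $a=2s-1$. Conditioning on $z_i$ and using Lemma 8, we get
$$P(B)\le m\binom{m-1}{a-1}4^{a-m}=a\binom ma4^{a-m}\le4^{-m}\Big(\frac{8em}a\Big)^a\le4^{-m}\Big(\frac{22m}s\Big)^{2s}.\tag{4}$$

**(4) Two cases.** Let $\lambda=jN_L/m$. Split $G\setminus B$ into $G_1$, where $\lambda\ge c_1/2$, and $G_2$, where $\lambda<c_1/2$. On $G_1$, Eq. (2) with $l=L$ gives $g\ge c_1^2/2$.

On $G_2$ we have $N_L<L$, so $g\ge c_1\lambda$. The probability that $J$ contains two or more of the $N_L$ positions with $z_i\le t_L/2$ is at most $\lambda^2/2\le g/2$. Every other entry of a good set lies in $(t_L/2,u]\subseteq(u/2,u]$. By Eq. (3), with probability at least $c_1js/(2m)$, the set $J$ is good and at least $j-1$ of its entries lie in $(u/2,u]$.

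**(5) Averaging.** Now let $z$ and $J$ both be random and independent. Given $J$, the kept and the deleted entries are independent i.i.d. samples. The kept entries have sum at least $k$ with probability $q_k$. Hence $P(G_1)\le2q_k/c_1^2$.

Let $u'$ be the $L$-th largest kept entry. Given the kept entries, Lemma 8 shows that at least $j-1$ deleted entries lie in $(u'/2,u']$ with probability at most $j4^{1-j}$. Since $u'=u$ for a good set,
$$P(G_2)\cdot\frac{c_1js}{2m}\le q_k\,j4^{1-j}.$$
By Eq. (1), $q_m\le16(P(G_1)+P(G_2)+P(B))$. Together with Eq. (4), this proves the lemma. ∎

Below the level $4^{-k}$, the factor $4^{-j}$ can be improved. Here we borrow an idea of Alon et al. (2012), who used Feige's inequality to count sums that contain an extreme entry.

**Lemma 10.** Let $c_2=26^{-4}/400$. If $j\ge2$ and $j^2\le c_2m$, then every additive noise satisfies
$$q_m=O\big(q_k\big(1+m\,q_k^{(j-1)/k}\big)\big).$$

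*Proof.* Put $l=j-1$, and fix $z\in\mathbb R^m$ with $\bar z\ge1$. Let $I_1,I_2,\dots$ be independent uniform positions, and let $Z_i=z_{I_i}$. We delete a uniformly random ordered tuple of $j$ distinct positions. This tuple is distributed as $(I_1,\dots,I_j)$ conditioned on having no repetition. A repetition has probability at most $j^2/m\le c_2$.

**(1)** Suppose that $P(Z_1+\dots+Z_l<l)\ge1/26$. Then $Z_1,\dots,Z_{4l}$ have mean at most 1 with probability at least $26^{-4}$. As $2j\le4l\le4j$, Lemma 7 applied to $-Z_i$ gives $P(Z_1+\dots+Z_j\le j)\ge2c_2$. So, with probability at least $c_2$, the deleted entries have sum at most $j$, and the kept entries have sum at least $k$.

**(2)** Otherwise, let $z_{i^*}$ be a smallest entry and put $b=\bar z-z_{i^*}$. Lemma 4, applied to $(Z_i-z_{i^*})/b$, gives $P(Z_1+\dots+Z_l\le l\bar z+b)\ge1/13$. This also holds trivially if $b=0$. Thus
$$P(l\le Z_1+\dots+Z_l\le l\bar z+b)\ge1/26.$$
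Require in addition that $I_1,\dots,I_l,i^*$ are distinct and that $I_j=i^*$. The probability of all this is at least $(1/26-c_2)/m\ge1/(27m)$. On this event, the first $l$ deleted entries have sum at least $l$. All $j$ deleted entries have sum at most $j\bar z$, so the kept entries have sum at least $k$.

Average over $z=(D_1,\dots,D_m)$, using the independence of kept and deleted entries. The two cases give
$$q_m\le q_k/c_2+27m\,q_kq_l.\tag{5}$$

It remains to bound $q_l$. Write $k=(a-1)l+d$ with $1\le d\le l$. Then $l\le a\le m/l$. Lemma 7 gives $q_d\ge q_l/(50l)$, so $q_k\ge q_l^{a-1}q_d\ge q_l^a/(50l)$. With $w=q_k^{l/k}$, we obtain $q_l\le50q_k^{l/m}=50w^{k/m}$.

If $w\ge m^{-2}$, then $w^{k/m}\le wm^{2j/m}=O(w)$. Otherwise $w^{k/m}\le w^{1/2}\le1/m$. In both cases $mq_l=O(1+mw)$, and Eq. (5) completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Let $q_k\le q$. If $j>m/2$, Lemma 7 gives $q_m\le50qm/k$. So assume $j\le m/2$, that is, $m\le2k$.

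Apply Lemma 9 with $s=\max\{1,\lfloor r/16\rfloor\}\ge r/32$. If $s\ge2$, then
$$(22m/s)^{2s}\le(704k/r)^{r/8}\le(ek/r)^r\le4^kq,$$
so the last term in Lemma 9 is at most $4q$. If $s=1$, that term is absent. Hence
$$q_m=O\big(q(1+4^{-j}k/r)\big).\tag{6}$$
This suffices if $\theta=1/4$ or $j=1$.

In the remaining case, $q<4^{-k}$, $r=1$ and $j\ge2$. If $j^2\le c_2m$, Lemma 10 gives the claim. Otherwise $4^{-j}k\le4^{-j}j^2/c_2=O(1)$, and Eq. (6) gives $q_m=O(q)$. ∎

### 3.3 The Lower Bound

*Proof of the lower bound in Theorem 1.* We use noise that equals $A>0$ with probability $\beta$ and equals 0 otherwise.

**(1) Outliers.** Take $A=m$ and $\beta=\min\{q/k,1/(4m)\}$. An error with $k$ samples needs some $Y_i\ne0$, so $q_k\le k\beta\le q$. With $m$ samples, one nonzero $Y_i$ and no nonzero $Y_i'$ suffice. Thus
$$q_m\ge m\beta(1-\beta)^{2m}\ge\min\{qm/(2k),\ 1/8\}.$$
This proves the bound if $\theta^{j-1}k/r\le10$. We may therefore assume $k>10r$ and $4^{j-1}<k/r$. It remains to find a noise with $q_k\le q$ and $q_m=\Omega(q\theta^{j-1}k/r)$.

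**(2) Coins.** Take an integer $1\le h\le k/2$, and let $A=m/(m-h)$, $0<\beta\le1/2$ and $w=\beta(1-\beta)$. Put
$$K_l=|\{i\le l:Y_i=0\}|+|\{i\le l:Y_i'=A\}|.$$
Then $S_l=A(l-K_l)$, so $S_l\ge l$ exactly when $K_l\le lh/m$. Writing $F(\beta)=P(K_k\le h-1)$, we get
$$q_k\le F(\beta),\qquad q_m=P(K_m\le h)\ge w^jP(K_k\le h).$$

In an outcome with $K_k=i$, at least $k-i$ of $Y_1,\dots,Y_k$ equal $A$. Changing one of them to 0 gives an outcome with $K_k=i+1$ and multiplies the probability by $(1-\beta)/\beta$. Each new outcome arises in at most $i+1$ ways. Hence, for $i<h$,
$$P(K_k=i+1)\ge\frac k{2h}\cdot\frac{1-\beta}\beta\,P(K_k=i).$$
Summing over $i<h$ and using $w(1-\beta)/\beta\ge1/4$ yields
$$q_m\ge F(\beta)\,w^{j-1}\frac k{8h}.\tag{7}$$

If $q\le4^{-k}$, choose $h=1$ and $w=q^{1/k}=\theta$. Then $F(\beta)=q$, and Eq. (7) is the required bound.

If $q>4^{-k}$, then $\theta=1/4$. Choose $h=2r+3\le5r<k/2$. Since $k/(r+1)\ge e$ and $r$ is maximal,
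$$4^kF(1/2)\ge\binom{2k}{2r+2}\ge\Big(\frac k{r+1}\Big)^{2r+2}\ge\Big(\frac{ek}{r+1}\Big)^{r+1}>4^kq.$$
As $F$ is continuous and $F(0)=0$, we can choose $\beta$ with $F(\beta)=q$.

The event $K_k\le h-1$ needs at least $k-h$ pairs $(Y_i,Y_i')=(A,0)$. Therefore $4^{-k}<q\le\binom khw^{k-h}$. With $v=h/k\le1/2$, this gives $4w\ge(4e/v)^{-2v}$. Also $j-1<\log_4(k/r)\le\log_4(5/v)$. Consequently
$$(4w)^{j-1}\ge\exp\big(-2v\ln(4e/v)\log_4(5/v)\big)=\Omega(1),$$
because the exponent is bounded on $(0,1/2]$. Eq. (7) now gives $q_m=\Omega(q4^{1-j}k/r)$. ∎

## 4 The Running Time after Adding Samples

In this section, we turn Theorem 1 into a running time result and then read off which increases are safe. We write $R_n(k,m)=R(k,m,(\ln n)/n)$.

**Theorem 2.** Fix $\gamma>1$. For the (1+1)-EA solving OneMax under additive noise, for all sufficiently large $n$ and all $1\le k<m$,
$$\sup\{\ln T_m:\ T_k\le n^\gamma\}=\Theta\big(\min\{n,\ R_n(k,m)\ln n\}\big).$$
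The supremum is over all additive noises, its order is attained by noise with two values, and the constants depend only on $\gamma$. In particular, for polynomially bounded $k<m$, the increase from $k$ to $m$ is safe if and only if $R_n(k,m)=O(1)$.

*Proof.* We first show that, for $C\ge2$ and $Cq\le1$,
$$R(k,m,Cq)\le C\,R(k,m,q).\tag{8}$$
Replacing $q$ by $Cq$ does not decrease $r$, and multiplies $\theta$ by at most $C^{1/k}$. This proves Eq. (8) for $j\le k$. For $j>k$, the second term of $R$ is at most $k4^{-k}\le m/k$ at every level, so Eq. (8) holds again.

Now let $q=(\ln n)/n$. If $T_k\le n^\gamma$, Lemma 5 gives $q_k\le Cq$ for some $C=C(\gamma)\ge2$. Theorem 1 and Eq. (8) give $q_m=O(\min\{1,qR_n\})$. Since $R_n\ge1$, Lemma 5 yields the upper bound.

Conversely, let $C=\max\{2,22/(\gamma-1)\}$, and take the noise of Theorem 1 at level $q/C$. Lemma 5 gives $T_k\le11n^{1+11/C}(1+\ln n)\le n^\gamma$. By Eq. (8), $q_m=\Omega(\min\{1,qR_n\})$, and Lemma 5 yields the lower bound.

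If $R_n$ is bounded, the upper bound shows that the increase is safe. Otherwise, choosing the above noise for each $n$ shows that it is not. ∎

To evaluate $R_n$, put $\kappa=\log_4(n/\ln n)$. The condition defining $r$ becomes $(ek/r)^r\le4^{k-\kappa}$. Since its left side is at least $e^r$,
$$r\le\max\{1,(k-\kappa)\ln4\}.\tag{9}$$
In particular, $r=1$ for $k\le\lceil\kappa\rceil$. On the other hand, for every constant $\varepsilon>0$,
$$k\ge(1+\varepsilon)\log_4n\quad\Longrightarrow\quad k/r=O(1).\tag{10}$$
Indeed, $k-\kappa\ge\varepsilon k/(1+\varepsilon)$ in this case. Choose $\delta\in(0,1)$ with $(e/\delta)^\delta\le4^{\varepsilon/(1+\varepsilon)}$. Then $r\ge\max\{1,\lfloor\delta k\rfloor\}\ge\delta k/2$.

### 4.1 One More Sample

**Corollary 1.** For the (1+1)-EA solving OneMax under additive noise, let $k$ be polynomially bounded, and let $\gamma>1$ and $\varepsilon>0$ be constants.

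1. If $T_k\le n^\gamma$, then $T_{k+1}=n^{O(\log n)}$.
2. For $k\le\lceil\kappa\rceil$, the worst $T_{k+1}$ subject to $T_k\le n^\gamma$ is $n^{\Theta(k)}$. Thus part 1 is tight.
3. The increase from $k$ to $k+1$ is safe if $k=O(1)$ or $k\ge(1+\varepsilon)\log_4n$.
4. It is not safe if $k\to\infty$ and $k\le(1+o(1))\log_4n$.

*Proof.* We have $R_n(k,k+1)=\Theta(k/r)$. This is always $O(k)$, and it is $O(1)$ in the range of Eq. (10), which gives parts 1 and 3. By Eq. (9), $r=1$ in part 2 and $r=o(k)$ in part 4. Apply Theorem 2. ∎

The harmful noise in part 2 is small. For $10<k\le\kappa$, it takes two values at distance $1+1/k$.

### 4.2 Several More Samples

**Corollary 2.** For the (1+1)-EA solving OneMax under additive noise, let $k<m$ be polynomially bounded, and let $\varepsilon>0$ be a constant.

1. If $m/k$ is unbounded, the increase from $k$ to $m$ is not safe.
2. If $m=O(k)$, it is safe under each of the conditions $m\ge2k$, $\ k\ge(1+\varepsilon)\log_4n$, and $m-k\ge\log_4\ln n$.
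3. For $k=\lceil\kappa\rceil$, it is not safe if $\log_4\ln n-(m-k)\to\infty$.
4. If $k\to\infty$ and $k\le\ln n/\ln\ln n$, then adding two samples is safe, while adding one is not.

*Proof.* Part 1 follows from $R_n\ge m/k$.

The second term of $R_n$ is at most $4^{1-j}k/r$. This is at most 1 for $j\ge k$, and it is $O(1)$ in the range of Eq. (10). Eq. (10) also shows that $k/r=O(\ln n)$ for all $k$, which covers the third condition of part 2.

In part 3, $\theta=1/4$ and $r=1$, so the second term is $\Theta(4^{-j}\ln n)$, which tends to infinity.

In part 4, $\theta\le((\ln n)/n)^{1/k}\le(1+o(1))/\ln n$. Hence $R_n(k,k+2)=O(1)$. The claim on one sample is part 4 of Corollary 1. ∎

## 5 Comparing with One Fewer Sample

The gap of one found by Qian et al. (2018a) concerns a sample size that is too small. We now determine the worst such gap for additive noise. It is much larger than the loss from an extra sample, and it has no threshold in $k$.

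**Theorem 3.** Fix $\gamma>1$. For the (1+1)-EA solving OneMax under additive noise, for all sufficiently large $n$ and all $k\ge1$,
$$\sup\{\ln T_k:\ T_{k+1}\le n^\gamma\}=\Theta\big(\sqrt{n\ln n}\big),$$
where the constants depend only on $\gamma$.

*Proof.* We have $q_k^2\le q_{2k}\le200q_{k+1}$. The second inequality is trivial for $k=1$ and follows from Lemma 7 for $k\ge2$. By Lemma 5, $T_{k+1}\le n^\gamma$ implies $q_{k+1}=O((\ln n)/n)$. Thus $q_k=O(\sqrt{(\ln n)/n})$, and Lemma 5 gives the upper bound.

For the lower bound, put $\delta=\sqrt{(\gamma-1)(\ln n)/(22n)}$. Let $Y=k$ with probability $\delta/k$, and $Y=0$ otherwise. An error with $k+1$ samples needs two nonzero $Y_i$. Hence $q_{k+1}\le\binom{k+1}2(\delta/k)^2\le\delta^2$, and Lemma 5 gives $T_{k+1}\le n^\gamma$.

With $k$ samples, one nonzero $Y_i$ and no nonzero $Y_i'$ suffice. So $q_k\ge\delta(1-\delta/k)^{2k}\ge\delta/2$, and Lemma 5 gives $\ln T_k=\Omega(\sqrt{n\ln n})$. ∎

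## 6 Noise That Depends on the Solution

So far, all solutions had the same noise distribution. We show that this assumption cannot be replaced by unbiasedness, even for bounded symmetric noise. Let $\eta>0$ be a sufficiently small constant. Solutions with $|x|_0<2.5\eta n$ are evaluated exactly. For all other solutions, each evaluation is independently perturbed by $+3$ or $-3$, with probability $\eta/2$ each, and is exact otherwise.

**Theorem 4.** For the (1+1)-EA solving OneMax under this noise, the expected running time is $O(n\log n)$ for $k=2$ and $2^{\Omega(n)}$ for $k=3$.

*Proof.* Let $X_t=i\ge1$ be the number of 0-bits. Put $\alpha=i/n$, $p_n=(1-1/n)^{n-1}\ge1/e$ and $\Delta=E[X_t-X_{t+1}\mid X_t=i]$.

**(1) The case $k=2$.** If $i<2.5\eta n-3$, no worse offspring is accepted, and $\Delta\ge p_n\alpha$. Otherwise $\alpha\ge2.4\eta$ for large $n$, and we consider the four evaluations of the iteration.

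All four are exact with probability at least $1-4\eta$. With probability at most $2\eta$, exactly one is perturbed and it favors the offspring. This shifts the comparison by $3/2$, so a worse offspring is accepted only if it is worse by one. Such an offspring requires a single flipped bit or a flipped 0-bit, and so has probability at most $p_n+\alpha$. Two or more evaluations are perturbed with probability at most $6\eta^2$, and mutation flips one bit on average. Thus
$$\Delta\ge p_n\alpha(1-4\eta)-2\eta(p_n+\alpha)-6\eta^2\ge\alpha\big(p_n/6-O(\eta)\big)=\Omega(i/n).$$
Lemma 1 gives the bound $O(n\log n)$.

**(2) The case $k=3$.** Let $2.5\eta<\alpha<2.6\eta$, and let $Z$ be the number of flipped 0-bits. An improvement needs either a single flipped bit or $Z\ge2$. Improvements therefore contribute at most $p_n\alpha+E[Z(Z-1)]\le p_n\alpha+\alpha^2$ to $\Delta$.

One favorable perturbation among the six evaluations now shifts the comparison by 1. So an offspring that is worse by one is accepted with probability at least $3\eta(1-\eta)^5$. Hence
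$$\Delta\le p_n\alpha+\alpha^2-3\eta(1-\eta)^5p_n(1-\alpha)\le-0.4\eta/e+O(\eta^2),$$
which is a negative constant for small $\eta$.

A jump of length at least $d$ has probability at most $1/d!\le2^{1-d}$. The initial solution has at least $2.6\eta n$ 0-bits with probability at least $1/2$. Lemma 2 gives the bound $2^{\Omega(n)}$. ∎

## 7 Conclusion

We asked whether a sample size that works can be increased without risk. For the (1+1)-EA with reevaluation on OneMax under additive noise, we determined the worst case for every pair of sample sizes, up to a constant factor in the exponent. One extra sample can cost $n^{\Theta(\log n)}$ time and no more, and this risk ends at $(1+o(1))\log_4n$ samples. Doubling the sample size is always safe. Removing one sample can be far more costly, and so can adding one when the noise depends on the solution. Theorem 1 concerns a single comparison and applies to any fitness gap after scaling, so it may also be useful for other problems and comparison-based algorithms.
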